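# Opportunistic Routing under Partially Stochastic Models: Near-Optimal Regret with Accountable Byzantine Relays

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study opportunistic routing in an $N$-node wireless network in which only an unknown subnetwork, containing the source and the destination, behaves well. Its nodes follow the protocol, and its reception probabilities stay above unknown lower bounds, with arbitrary dependence across links. All other links are arbitrary and all other relays may be Byzantine. Packets are routed one at a time with reliable acknowledgments, and a tamper-proof counter limits the credit of each node. We give a distributed algorithm whose regret over a known horizon of $T$ packets is $O(\sqrt{NT}\log^2(NT/c_{\min}))$, where $c_{\min}$ is the smallest transmission cost relative to the delivery reward. When the subnetwork has i.i.d. broadcasts, the benchmark is its optimal centralized policy. The bound is optimal up to the logarithmic factor, even among centralized algorithms for honest i.i.d. networks. The counters are unnecessary when all nodes follow the protocol. On a fixed honest i.i.d. network with a positive optimal payoff and distinct positive indexes, the same algorithm has regret $O(\log T)$.**

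***Index Terms*—Opportunistic routing, regret, distributed algorithms, Byzantine nodes, nonstationary links.**

## I. Introduction

An opportunistic routing protocol chooses the next relay after seeing which nodes received a transmission [1], [2]. When every node has a known i.i.d. broadcast model, Lott and Teneketzis [1] showed that the optimal choice is made by an index. The packet goes to the receiver with the best expected payoff to the destination.

When the model is unknown, the optimal average cost can still be reached [3]. Tehrani, Zhao, and Javidi [4] studied the finer measure of regret, the total loss over $T$ packets relative to the known-model optimum. They observed that treating the rank orderings of $N$ nodes as bandit arms gives $N!$ arms and needs a central learner. They proposed local learning instead, and stated logarithmic regret bounds. For dependent links, their bound is exponential in the node degree, and it requires a known gap between indexes.

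Local learning of indexes relies on the whole network. Every link must be stationary, and every node must report its index truthfully. A single relay that advertises a good index and discards packets can cause linear regret, even if the optimal policy has no use for it. In an ad-hoc network, one would like to make assumptions only about the nodes that a good policy needs, without knowing which nodes these are.

In this paper we show that this can be done at essentially no cost in worst-case regret. We assume that an unknown subnetwork containing the source and the destination follows the protocol, and that its reception probabilities have unknown lower bounds. Packets are routed one at a time, acknowledgments are reliable, and each node carries a tamper-proof credit counter. Under these assumptions we give a distributed algorithm with regret $\tilde O(\sqrt{NT})$ for every known horizon $T$ (Theorem 1). The notation $\tilde O$ hides logarithms of $N$, $T$ and the inverse of the smallest cost.

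The bound does not involve the number of links, their dependence, the amount of nonstationarity, or the number of Byzantine relays. The only routing information exchanged is one number per acknowledgment. On fixed honest i.i.d. networks with a positive optimal payoff and distinct positive indexes, the algorithm also has logarithmic regret, without knowing the gap (Theorem 2). Theorem 3 shows that the order $\sqrt{NT}$ is necessary. It also shows that under arbitrary links one cannot compete with the best rank ordering in hindsight until $T$ is exponential in $N$.

The main idea is to let a node overreact to bad news. This gives it a margin that pays for its own estimation errors, whatever its neighbors do. The indexes are then no longer upper confidence bounds. However, the overreaction obeys a conservation law, which keeps the index of the source optimistic on average over time.

The i.i.d. problem was also studied in [5], [6], with bounds that are exponential in the degree for dependent links (see the comparison in [6]). General bounds for stochastic shortest paths [7] grow with the numbers of states and actions. One of these is exponential in the degree when reception sets are encoded as states or orderings as actions. Corruption-robust reinforcement learning [8], [9] pays for the total corruption, which here can be linear in $T$. Learning to route around Byzantine nodes was considered in [10], with a fixed path as the benchmark.

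The closest results without stationarity concern Markov games with an unobserved opponent. Regret against the game value, a benchmark that can be higher than ours, was bounded by $\tilde O(T^{2/3})$ in [11] and recently by $\tilde O(\sqrt T)$ in [12]. These bounds are for a single trusted learner and again grow with the numbers of states and actions. Our contribution is the optimal joint order in $N$ and $T$, reached by local learners of which any number may lie.

Several ingredients are borrowed. Packet trading with tamper-resistant counters is due to [13], and learning by bidding goes back at least to [14]. The index is a form of Weitzman's reservation value [15]. Optimistic estimates of distribution tails are used for Pandora's box in [16], [17], and window-based confidence bounds for monotone functions appear in [18]. Our benchmark is the cut form of a linear program familiar from coded packet networks [19].

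## II. Problem Statement

The nodes are $\Omega=\{1,\dots,N\}$, with source $1$ and destination $N$. Packets $t=1,\dots,T$ are routed one after another, and each has a single holder at any time. The holder $i$ either drops the packet or transmits it at cost $c_i$. A transmission is heard by a set $S\subseteq\Omega\setminus\{i\}$. If $N\in S$, the packet is delivered. Otherwise the holder keeps it or hands it to a node of $S$. As in [1], [4], acknowledgments and hand-overs are reliable and free.

We take the delivery reward as the unit of cost and assume $0<c_{\min}\le c_i<1$. Each node knows $N$, $T$, $c_{\min}$ and its own cost. The *payoff* $G_T$ is the number of deliveries minus the total transmission cost of all nodes.

**The well-behaved part.** There is a fixed unknown set $H\subseteq\Omega$, containing $1$ and $N$, whose nodes are *honest*, that is, follow the protocol. Each $i\in H\setminus\{N\}$ has an unknown nondecreasing set function $q_i\ge0$ such that, whenever $i$ transmits,

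$$\mathbb P(S\cap A\ne\emptyset\mid\text{past})\ge q_i(A)\qquad\text{for all }A\subseteq H\setminus\{i\}.\tag{1}$$

We call $(H,q)$ a *guarantee*. Subject to (1), all reception sets may be chosen by an adaptive adversary. For example, suppose each link $(i,j)$ in $H$ succeeds with conditional probability at least $q_{ij}$. Then $q_i(A)=\max_{j\in A}q_{ij}$ satisfies (1), however the links drift or depend on one another.

**The other nodes.** Nodes outside $H$ may be Byzantine. They can observe everything that has happened, collude, withhold acknowledgments, report false indexes, choose bad relays, waste transmissions and drop packets. Stalling counts as dropping.

They are *accountable* in two respects. They cannot copy, forge or alter packets, including their sequence numbers. They also cannot tamper with the local credit counter described in Section III-B.

**Regret.** A *cut* is a set $A\subseteq H$ with $N\in A$ and $1\notin A$. A vector $\mu=(\mu_i)_{i\in H\setminus\{N\}}\ge0$ is *feasible* if

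$$\sum_{i\in H\setminus A}\mu_i\,q_i(A)\ge1\qquad\text{for every cut }A.\tag{2}$$

One can think of $\mu_i$ as the number of transmissions of node $i$ per packet. Put $v_\mu=1-\sum_i\mu_ic_i$. Let $v(H,q)$ be the largest $v_\mu$ over feasible $\mu$, or $0$ if no feasible $\mu$ has $v_\mu>0$. The regret is

$$U_T(H,q)=T\,v(H,q)-\mathbb E\,G_T .$$

**Problem (P)** Find a distributed algorithm that makes $U_T(H,q)$ small for every guarantee that the network satisfies.

## III. Distributed Opportunistic Routing

### A. The Benchmark under a Known Model

We say that $H$ has *i.i.d. broadcasts* if, at each transmission of $i\in H$, the set $S\cap H$ has a fixed law independent of the past. Links leaving the same node may be dependent. The model of [4] is the case $H=\Omega$.

Let $V(i)$ be the optimal expected payoff of a packet at $i$ when these laws are known and only nodes of $H$ are used. By [1], $V(N)=1$ and

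$$V(i)=\max\Big\{0,\;-c_i+\mathbb E\max_{j\in(S\cap H)\cup\{i\}}V(j)\Big\}.\tag{3}$$

An optimal policy drops the packet when $V(i)=0$. Otherwise it transmits and gives the packet to a node attaining the inner maximum.

*Lemma 1:* If $H$ has i.i.d. broadcasts and $q_i(A)=\mathbb P(S\cap A\neq\emptyset)$, then $v(H,q)=V(1)$.

*Proof:* Suppose $V(1)>0$. The optimal policy never drops the packet and has finite expected cost, so it delivers almost surely. Let $\mu_i$ be its expected number of transmissions at $i$, so that $v_\mu=V(1)$. For every cut $A$, at least one transmission from outside $A$ is heard in $A$. Taking expectations gives (2). Hence $v(H,q)\ge V(1)$, which is also true when $V(1)=0$.

Conversely, let $\mu$ be feasible. Apply (2) to $\{j:V(j)>u\}$ and integrate over $u\in[V(1),1)$. By (3),

$$1-V(1)\le\sum_i\mu_i\Big(\mathbb E\max_{j\in(S\cap H)\cup\{i\}}V(j)-V(i)\Big)\le\sum_i\mu_ic_i .\qquad\blacksquare$$

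Thus $U_T$ is the regret of [4] when the whole network is honest and i.i.d.

### B. Opportunistic Routing with Bids

We call the algorithm ORB (Opportunistic Routing with Bids). Set

$$\bar n=\frac{4T}{c_{\min}},\qquad \Lambda=1+\ln(N\bar n),\qquad L=3\Lambda,\qquad T_0=10\Lambda^2\sqrt{NT}.$$

If $T_0>T$, the source drops every packet. Otherwise define, for $1\le t\le T$ and $h\ge0$,

$$\kappa_t=\frac{T_0+t}{2(T_0+T)},\qquad\lambda_t=\frac{T_0}{\Lambda(T_0+t)},\qquad\varphi(h)=\big(\sqrt L+\sqrt{L+h}\big)^2 .$$

Then $\kappa_t,\lambda_t\le1/2$ and $\kappa_t\lambda_t\ge T_0/(4\Lambda T)$. For $x\ge0$,

$$x\le\varphi(h)\iff x-2\sqrt{Lx}\le h.\tag{4}$$

Node $i$ keeps an index $w_i$, which is its bid for a packet. It also keeps a function $p_i(u)$, an optimistic estimate of the probability that its transmission attracts a bid above $u$. Both only decrease over time. The rules are in Fig. 1.

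---

**ORB at node $i\ne N$**

- *Initialization:* Set $w_i=1-c_i$ and $p_i\equiv1$ on $[0,1)$. The destination always bids $w_N=1$.

- *On hearing a transmission:* If $w_i>0$, acknowledge with the bid $w_i$.

- *While holding packet $t$:* If $w_i=0$, drop it. Otherwise transmit it. Let this be the node's $k$th transmission overall, and let $X_k\in[0,1]$ be the highest bid received ($0$ if there is none).

  1. If $X_k>w_i$, hand the packet to a highest bidder, with priority to the destination. Otherwise keep it.
  2. Compute
  $$\tilde p(u)=\min\Big\{p_i(u),\ \min_{1\le r\le k}\frac{\varphi(|\{l:r\le l\le k,\ X_l>u\}|)}{k-r+1}\Big\}.$$
  3. Replace $(w_i,p_i)$ by a pair $(w',p')$ satisfying
  $$\int_{w'}^1(1+\kappa_tu)\,p'(u)\,du=\int_{w_i}^1(1+\kappa_tu)\,p_i(u)\,du.\tag{5}$$
  Take $p'=\tilde p$ if this gives a solution $w'>0$. Otherwise take $w'=0$, and let $p'$ be a convex combination of $\tilde p$ and $p_i$ satisfying (5). In this case the node never transmits again.

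Fig. 1. The learning and forwarding rules.

---

The convex combination in step 3 exists by continuity. Each $p_i$ is a step function with jumps at past bids, so an update takes a number of arithmetic operations polynomial in $k$.

**The credit counter.** Each node $i\ne N$ has a debt $D_i$, initially $0$.

- A transmission adds $c_i$ to the transmitter's debt.
- A hand-over adds the receiver's bid to the receiver's debt and subtracts it from the sender's. A delivery subtracts $1$ from the sender's debt.
- When packet $t$ is generated, the source's current index, denoted $\Phi_t$, is added to its debt.

The credit limit of node $i$ starts at $T_0/N-1$ and grows by $\lambda_tc_i$ whenever it transmits packet $t$. A node whose debt exceeds its limit is permanently barred from bidding and transmitting, and any packet it holds is dropped. Each counter uses only events at its own node.

*Theorem 1:* In the model of Section II, for every $T$, every guarantee $(H,q)$ and every behavior of the nodes outside $H$, ORB satisfies

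$$U_T(H,q)\le41\,\Lambda^2\sqrt{NT}.$$

No honest node is ever barred. In particular, if all nodes are honest, the bound holds without counters.

### C. Regret Analysis

If $T_0>T$, the regret is at most $T<T_0$. We therefore assume $T_0\le T$, which implies $T_0/N\ge100\Lambda^4$.

The first lemma uses only the counters.

*Lemma 2:* On every sample path there are at most $\bar n$ transmissions, and $G_T\ge\sum_t\Phi_t-3T_0$.

*Proof:* Consider any moment during packet $t$, and let $e_s$ be the cost spent so far on packet $s$. Hand-overs cancel in the total debt, so

$$\sum_iD_i=\sum_{s\le t}\Phi_s+\sum_{s\le t}e_s-(\text{number of deliveries}).\tag{6}$$

Each charge is at most $1$, so no debt exceeds its limit by more than $1$. Hence $\sum_iD_i\le T_0+\sum_{s\le t}\lambda_se_s$. Since $\lambda_s\le1/2$, equation (6) gives $\sum_{s\le t}e_s\le2(T_0+t)\le4T$. This bounds the number of transmissions.

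As $\lambda_t$ is decreasing, summation by parts now gives

$$\sum_t\lambda_te_t\le2\lambda_1(T_0+1)+2\sum_{t=2}^T\lambda_t\le\frac{2T_0}{\Lambda}(1+\ln T)\le2T_0 .$$

The final total debt is thus at most $3T_0$, and (6) completes the proof. ∎

Next define

$$a_i=\int_{w_i}^1p_i(u)\,du .$$

This is the gain that node $i$ predicts from one transmission. Initially $a_i=c_i$, and we call $a_i-c_i$ the node's *margin*.

Consider an update from $(w,p)$ to $(w',p')$ with parameter $\kappa$. By (5),

$$(1+\kappa w)\int_{w'}^wp'\,du\ \ge\ \int_{w'}^w(1+\kappa u)\,p'\,du=\int_w^1(1+\kappa u)(p-p')\,du .$$

Since $a'-a=\int_{w'}^wp'\,du-\int_w^1(p-p')\,du$, it follows that

$$a'-a\ \ge\ \frac\kappa2\int_w^1(u-w)(p-p')\,du\ \ge\ 0.\tag{7}$$

So the margin never shrinks, and it grows when the estimate falls at levels above the index. The next lemma shows that this suffices against any sequence of bids.

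*Lemma 3:* On every sample path, an honest node stays within its credit limit.

*Proof:* Fix an honest node with cost $c$, and consider its first $n\le\bar n$ transmissions. In this proof, $w_k,p_k,a_k$ denote its state before transmission $k$, and $\kappa_k,\lambda_k$ are the parameters of the packet then sent. We first show that

$$\sum_{k=1}^n\big[c-(X_k-w_k)^+\big]\le c\sum_{k=1}^n\lambda_k+0.96\,\frac{T_0}{N}.\tag{8}$$

Fix a level $u\in(w_n,1)$. Write $p_k$ for $p_k(u)$, and put

$$y_k=\mathbf 1\{X_k>u\},\qquad\theta_k=\kappa_k(u-w_k)(n-k)/4 .$$

The set $\{k\le n:w_k<u\}$ is an interval ending at $n$. Divide it into consecutive blocks as follows. A block starting at $r$ ends at the first $s\ge r$ with $s-r+1>\theta_s$. Such an $s$ exists because $\theta_n=0$.

Consider a block $[r,s]$ of length $\ell$. By the choice of $s$,

$$\sum_{k=r}^s(p_k-p_s)=\sum_{k=r}^{s-1}(k-r+1)(p_k-p_{k+1})\le\sum_{k=r}^{s-1}\theta_k(p_k-p_{k+1}).\tag{9}$$

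If $\ell>1$, the window $[r,s-1]$ was used in computing $p_s$. Therefore (4) gives the first inequality below, which is trivial for $\ell=1$:

$$\sum_{k=r}^s(p_s-y_k)\le1+2\sqrt{L\ell p_s}\le\sum_{k=r}^s\Big(\lambda_kp_k+\frac{4\Lambda}{\lambda_k\ell}\Big).\tag{10}$$

The second inequality uses $2\sqrt{Lp_s/\ell}\le\lambda_kp_k+L/(\lambda_k\ell)$ and $1+L/\lambda_k\le4\Lambda/\lambda_k$.

The quantity $\kappa_k(u-w_k)$ is nondecreasing in $k$ and at most $1$. So every $k$ in the block has $\kappa_k(u-w_k)(n-k+1)\le4\theta_s+\ell\le5\ell$, and hence

$$\frac1\ell\le\frac6{1+\kappa_k(u-w_k)(n-k+1)} .$$

The integral of the right side over $u\in(w_k,1)$ is at most $6\Lambda/(\kappa_k(n-k+1))$.

Now add (9) and (10), sum over the blocks, and integrate over $u$. The left side becomes $\sum_k[a_k-(X_k-w_k)^+]$. By (7), the right side of (9) contributes at most

$$\frac12\sum_{k<n}(n-k)(a_{k+1}-a_k)=\frac12\sum_{k\le n}(a_k-c).$$

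The right side of (10) contributes at most

$$\sum_k\lambda_ka_k+\sum_k\frac{24\Lambda^2}{\kappa_k\lambda_k(n-k+1)}\le\sum_k\lambda_ka_k+\frac{96\Lambda^4T}{T_0}.$$

The last term equals $0.96\,T_0/N$. Since $\lambda_ka_k\le\lambda_kc+(a_k-c)/2$, the margins cancel and (8) follows.

To relate (8) to the debt, let $\tilde D$ be the node's debt, reduced by its current index whenever it holds a packet. Acquiring a packet leaves $\tilde D$ unchanged, and so does dropping one at index $0$. Transmission $k$ raises $\tilde D$ by $c-(X_k-w_k)^+$, and by a further $w_k-w_{k+1}$ if the packet is kept.

The index decreases total at most $1$. A packet in hand and a transmission in progress each account for at most $1$ more. The debt therefore never exceeds the right side of (8) plus $3$. This is within the limit because $0.04\,T_0/N\ge4$. ∎

It remains to bound $\sum_t\Phi_t$ from below. At any time, let $A_u=\{j\in H:w_j>u\}$. These sets shrink over time. Let $Z$ be the set of levels $u\in[0,1)$ for which

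$$p_i(u)\ge q_i(A_u\setminus\{i\})\tag{11}$$

fails at some time for some $i\in H\setminus\{N\}$. Write $|Z|$ for its Lebesgue measure.

*Lemma 4:* $\mathbb E|Z|\le1/(4T)$.

*Proof:* Fix $u$ and $i$. Let $q^{(k)}$ be the right side of (11) just before the $k$th transmission of $i$, and let $y_k=\mathbf 1\{X_k>u\}$. Set both to $0$ after its last transmission. The sequence $q^{(k)}$ is predictable and nonincreasing. By Lemma 3, every node of $A_u$ that hears $i$ bids above $u$. Other bids can only increase $X_k$, so $\mathbb E[y_k\mid\text{past}]\ge q^{(k)}$.

For fixed $r$ and $\beta\in(0,1]$, the process

$$\exp\sum_{k=r}^s\big[(\beta-\beta^2/2)\,q^{(k)}-\beta y_k\big]$$

is thus a nonnegative supermartingale in $s$. By Ville's inequality, it ever reaches $e^L$ with probability at most $e^{-L}$. Take a union bound over $i$, over $r\le\bar n$, and over $\beta=1/j$ for positive integers $j\le\bar n$. The failure probability is at most $N\bar n^2e^{-L}\le1/(4T)$.

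Suppose there is no failure. For a window $[r,s]$, put $h=\sum_{k=r}^sy_k$ and $x=(s-r+1)q^{(s)}$. Then $h\ge x-\beta x/2-L/\beta$ for all these $\beta$. If $x\ge4L$, the choice $1/\beta=\lceil\sqrt{x/(2L)}\rceil$ gives

$$h\ge x-\sqrt{2Lx}-L\ge x-2\sqrt{Lx}.$$

If $x<4L$, the bound $h\ge x-2\sqrt{Lx}$ is trivial. By (4), $\varphi(h)/(s-r+1)\ge q^{(s)}$ for every window. Since $A_u$ shrinks, (11) holds at all times. Integrating over $u$ proves the lemma. ∎

The next lemma shows that the source's index is optimistic on average. For a feasible $\mu$, define

$$M=\sum_i\mu_i\big(a_i^{\rm final}-c_i\big),\qquad\bar\Phi=\frac{T_0\Phi_1+\sum_{t=1}^T\Phi_t}{T_0+T}.$$

*Lemma 5:* On every sample path, $0\le M\le\bar\Phi-v_\mu+|Z|$.

*Proof:* Use the states at the start of packet $t$, with $t=T+1$ denoting the final states. Define

$$F_t(u)=\sum_{i\in H:\,w_i\le u}\mu_i\,p_i(u),\qquad f_t=\int_0^1F_t(u)\,du,\qquad g_t=\int_0^1uF_t(u)\,du .$$

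Then $f_t=\sum_i\mu_ia_i$. By (7), it is nondecreasing from $f_1=1-v_\mu$ to $f_{T+1}=1-v_\mu+M$. In particular, $M\ge0$.

Summing (5) over the updates made during packet $t$, with weights $\mu_i$, gives $f_t+\kappa_tg_t=f_{t+1}+\kappa_tg_{t+1}$. With the convention $\kappa_0=0$,

$$M=\sum_{t=1}^T\kappa_t(g_t-g_{t+1})=\sum_{t=1}^T(\kappa_t-\kappa_{t-1})(g_t-g_{T+1}).\tag{12}$$

Let $I_t=[\Phi_t,1)\setminus Z$. For $u\in I_t$, the set $A_u$ is a cut at time $t$ and at all later times. By (11) and (2), both $F_t$ and $F_{T+1}$ are at least $\mathbf 1_{I_t}$. Hence

$$\begin{aligned}g_t-g_{T+1}&\le\int_0^1u\,(F_t-\mathbf 1_{I_t})\,du\le\int_0^1(F_t-\mathbf 1_{I_t})\,du\\&\le f_t-(1-\Phi_t-|Z|)\le M+\Phi_t-v_\mu+|Z| .\end{aligned}$$

The weights $\kappa_t-\kappa_{t-1}$ are positive and sum to $1/2$, and $\sum_t(\kappa_t-\kappa_{t-1})\Phi_t=\bar\Phi/2$. Substituting into (12) gives $2M\le M+\bar\Phi-v_\mu+|Z|$. ∎

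*Proof of Theorem 1:* If $v(H,q)=0$, Lemma 2 gives $U_T\le3T_0$. Otherwise choose $\mu$ with $v_\mu=v(H,q)$. By Lemma 5,

$$\sum_t\Phi_t\ge T\bar\Phi-T_0\ge Tv_\mu-T|Z|-T_0 .$$

Lemmas 2 and 4 give $U_T\le4T_0+1/4\le41\Lambda^2\sqrt{NT}$. The statement about barring is Lemma 3. ∎

## IV. Logarithmic Regret under an I.I.D. Model

The robustness of ORB does not sacrifice the logarithmic order sought in [4].

*Theorem 2:* Fix a network in which $H=\Omega$ has i.i.d. broadcasts, $V(1)>0$, and the positive values $V(i)$ are distinct. Let $\Delta$ be the smallest difference between distinct members of $\{0,V(1),\dots,V(N)\}$. The regret of ORB relative to the optimal policy satisfies

$$U_T\le\frac{C\,N\Lambda}{(c_{\min}\Delta)^4}+C',$$

where $C$ is an absolute constant and $C'$ depends on the network but not on $T$.

*Proof:* We may assume that $T$ is large. Let $\mathcal O$ be the set of nodes that the optimal policy reaches with positive probability, and let $\rho$ be the least of these probabilities. Let $\mu$ be its vector of expected transmission counts.

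*Step 1: The nodes of $\mathcal O$ do not bid much too low.* Let $\mathcal E$ be the event that $w_j\ge V(j)-\Delta/2$ at all times for all $j\in\mathcal O$. We show that $\mathbb P(\mathcal E^c)=O(1/T)$.

For $j\in\mathcal O\setminus\{N\}$, let $\mu^j$ be the vector of expected counts when the packet starts at $j$. The Markov property gives $\mu^j\le\mu/\rho$. As in Lemma 1, $\mu^j$ satisfies (2) with $j$ as the source. Combine this with (11) at the final time and integrate over $[w_j,1)\setminus Z$:

$$1-w_j-|Z|\le\sum_i\mu^j_ia_i\le1-V(j)+M/\rho .\tag{13}$$

Lemmas 2 and 5 give $M\le(G_T+4T_0)/T-V(1)+|Z|$.

By (3), $G_T-TV(1)$ is at most the sum, over all transmissions, of $\max_{l\in S\cup\{i\}}V(l)$ minus its conditional mean, where $i$ is the transmitter. By Azuma's inequality, this sum exceeds $\sqrt{2\bar n\ln T}$ with probability at most $1/T$. By Lemma 4, $|Z|>\rho\Delta/8$ with probability $O(1/T)$. Outside these two events, (13) gives $w_j\ge V(j)-\Delta/4-o(1)$ at the final time. As indexes only decrease, $\mathcal E$ holds.

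*Step 2: Errors require an index that is too high.* Call a packet *marked* from the first moment at which its holder $i$ has $w_i\ge V(i)+\Delta/2$.

On $\mathcal E$, no node of $\mathcal O$ drops a packet. If such a node selects $j$ as the next holder when the optimal choice is $j^*\ne j$, then

$$w_j\ge w_{j^*}\ge V(j^*)-\Delta/2\ge V(j)+\Delta/2 .$$

So a packet follows the optimal policy, except in the hand-over that marks it and afterwards.

By (3), the regret is the expected sum of the Bellman gaps of all decisions. Each gap lies in $[0,1]$ and is zero for an optimal decision. On $\mathcal E$, a packet with $n\ge1$ marked transmissions has at most $2n+2\le4n$ decisions with a positive gap. Let $Y$ be the expected total cost of marked transmissions. Then

$$U_T\le4Y/c_{\min}+(2\bar n+T)\,\mathbb P(\mathcal E^c)=4Y/c_{\min}+O(1).\tag{14}$$

*Step 3: The cost of marked packets.* Let $K$ be the expected number of marked packets. Let $B$ be the expected sum of $c_i-(X-w_i)^+$ over marked transmissions, where $X$ is the highest bid.

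The payoff of a packet after marking equals the index at marking, minus these terms, minus the index decreases of holders that keep it. These decreases total at most $N$ over all packets. The conditional expectation of this payoff is at most the value $V$ of the holder at marking. Therefore $K\Delta/2\le B+N$. The same identity gives

$$Y\le K+B+N\le3(B+N)/\Delta .$$

Put $\xi=c_{\min}\Delta/6$. Before a transmission of node $i$, let $\pi(u)=\mathbb P(X>u\mid\text{past})$. Call the transmission *inaccurate* if $\int_0^1(p_i-\pi)^+du>\xi$. Let $Q$ be the expected number of inaccurate transmissions. Since $c_i\le a_i$,

$$\mathbb E[c_i-(X-w_i)^+\mid\text{past}]\le\int_{w_i}^1(p_i-\pi)\,du .$$

Hence $B\le\xi Y/c_{\min}+Q$, and so $Y\le6(Q+N)/\Delta$.

*Step 4: Inaccurate transmissions are rare.* Fix a node and put $m=\lceil64L/\xi^2\rceil$. Extend its sequence $X_k$ by zeros, and define its estimates by step 2 of Fig. 1 alone. This changes no estimate in force at an actual transmission. Cover its inaccurate transmissions by disjoint windows of length $m$, each starting at the first uncovered one.

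Condition on the past at the start of a window, with estimate $p$ and tail $\pi$. All indexes are nonincreasing, so the expected number of $X_k$ above $u$ in the window is at most $m\pi(u)$. The function $\varphi$ is increasing and concave, and $\varphi(h)\le h+2\sqrt{Lh}+4L$. The expected estimate after the window is therefore at most $\min\{p(u),\pi(u)+\xi/2\}$.

Each window thus lowers $\int_0^1p\,du$ by at least $\xi/2$ in expectation. The total decrease is at most $1$, so the expected number of windows is at most $2/\xi$. This gives $Q\le2Nm/\xi$. Step 3 and (14) complete the proof. ∎

## V. Lower Bounds

The first part of the next theorem shows that Theorem 1 is tight up to the factor $\Lambda^2$. The second shows that the guarantee cannot be replaced by the best of the $N!$ rank orderings in hindsight. The proofs adapt the bandit argument of [20] and the combination lock of [11], respectively.

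*Theorem 3:* The following hold for honest networks and for every algorithm, including a centralized one that observes the reception set of every transmission.

(1) *I.i.d. independent links.* Let $T\ge N\ge4$ and $c_i=1/8$. Some network has regret at least $\sqrt{(N-2)T}/96$.

(2) *Arbitrary links.* Let $N=4d+2$, $c_i=1/(2d+2)$ and $T\le2^{d-2}$. There are reception sets, fixed in advance for each node and packet, under which one rank ordering has payoff $T/2$ and the algorithm has expected payoff at most $T/4$.

*Proof:* (1) Put $J=N-2$ and $\delta=\frac18\sqrt{J/T}$. The source always reaches exactly the $J$ relays, and a relay can reach only the destination. In network $0$, every relay succeeds with probability $1/2$. In network $j$, relay $j$ succeeds with probability $1/2+\delta$ instead.

Let $T_j$ count the packets handed to relay $j$. In network $j$, every other packet loses at least $\frac14-\frac1{4+8\delta}\ge\delta/3$ in expectation.

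In network $0$, relay $j$ makes at most $2\,\mathbb E_0T_j$ transmissions in expectation. Each contributes at most $3\delta^2$ to the Kullback–Leibler divergence between networks $0$ and $j$. Pinsker's inequality gives

$$\mathbb E_jT_j\le\mathbb E_0T_j+T\delta\sqrt{3\,\mathbb E_0T_j}.$$

The average of the right side over $j$ is at most $T/J+\sqrt3\,T/8\le3T/4$. Some network therefore has regret at least $\delta T/12=\sqrt{JT}/96$.

(2) Arrange the relays in $d$ layers. Each layer has four nodes, named by a label in $\{0,1\}$ and a second bit. Draw a secret $x\in\{0,1\}^d$ uniformly. For each packet, layer and label, independently declare one of the two nodes with that label *live*, uniformly at random, and the other *dead*. The source is a live node in layer $0$.

A live node in layer $l-1$ reaches two nodes of layer $l$: the live one with label $x_l$ and the dead one with the other label. A dead node reaches the two dead nodes. In layer $d$, live nodes reach the destination and dead nodes reach nobody.

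The ordering that prefers later layers, and label $x_l$ within layer $l$, delivers every packet at cost $1/2$.

At each layer the algorithm sees one node of each label. Their second bits are uniform and independent of $x$ and of everything seen earlier. Retransmissions reveal nothing new, and a packet can be delivered only if its sequence of labels equals $x$. Until the first delivery, the run can thus be coupled to a run that is independent of $x$ and in which no delivery ever succeeds. That run tries at most $T$ label sequences.

The probability of any delivery is therefore at most $T/2^d\le1/4$, and the expected payoff is at most $T/4$. Averaging yields fixed reception sets with this property. ∎

## VI. Conclusion

With reliable acknowledgments and accountable relays, learning to route opportunistically has minimax regret $\sqrt{NT}$ up to logarithmic factors. This order is the same for a central controller in an honest i.i.d. network and for local learners of which only an unknown subnetwork behaves well. The constants in our bounds are large and have not been optimized. It remains open whether the logarithmic factors can be removed, and whether signatures and end-to-end acknowledgments can replace the tamper-proof counters.
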